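\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\KK}{K(X:Y||Z)}

\title{Secret Key at a Rate of the Conditional Entropy:\\
A Single-Copy Characterization under Two-Way Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the finite distributions $p_{XYZ}$ from which Alice ($X$) and Bob ($Y$) can distill key, secret from Eve ($Z$), at the rate $H(X|Z)$ using unlimited two-way public communication. This rate is attainable if and only if it is attained by a discussion of $2|\mc{Z}|$ messages on each copy separately, followed by one-way distillation from Bob to Alice. The criterion is decidable for rational distributions. It settles when the key rate equals $I(X:Y|Z)$ for every distribution with $H(X|YZ)=0$ or $H(Y|XZ)=0$. We deduce it from a capacity theorem that holds for all finite distributions: a single-letter formula for the two-way key rate when the discussion may tell Eve only $o(n)$ further bits about Alice's $n$ samples. The converse is uniform in the number of rounds, and it excludes the rate $I(X:Y|Z)$ in a case where the Gohari--Anantharam bound does not. We also give a counterexample to the characterization of reversible secrecy conjectured by Chitambar, Fortescue and Hsieh.
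\end{abstract}

\section{Introduction}

Alice, Bob and an eavesdropper Eve observe many independent copies of random variables $X$, $Y$ and $Z$. By talking over a public channel, Alice and Bob try to agree on bits that Eve cannot predict. The best possible number of bits per copy is the \textit{secret key rate} \cite{Mau93,AC93}, and it obeys
\begin{equation}\label{Eq:Bounds}
\KK\leq I(X:Y|Z)\leq H(X|Z).
\end{equation}
The middle term is the rate available when Eve helps by announcing $Z$. The last term is the rate at which Alice could extract secret bits for herself, with no need to share them.

Chitambar, Fortescue and Hsieh \cite{CFH15a} asked which distributions attain the first bound. They answered the question when no communication is allowed, and they found necessary conditions for one-way and two-way communication. The question also underlies their study of \textit{reversible secrecy} \cite{CFH15b}. A distribution is reversible if its key rate equals its key cost $K_C$, the rate of secret bits needed to create it. Since $\KK\leq K_C\leq H(X|Z)$ \cite{RW03,Win05}, every distribution with equality throughout Eq.~\eqref{Eq:Bounds} is reversible. The purpose of this paper is to characterize these distributions.\footnote{The summary of results in \cite{CFH15a} announces a characterization comparing single-party with shared key extraction. The February 2015 text contains no corresponding statement or proof.}

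A natural way to distill key is to hold a discussion on each copy separately and then finish with one-way communication.

\begin{lemma}[\cite{AC93}]\label{Lem:AC}
Let $U$ be the transcript of a public discussion on one copy of $p_{XYZ}$, and let Bob generate $V$ from $(Y,U)$. Then $\KK\geq I(V:X|U)-I(V:Z|U)$.
\end{lemma}

The difficulty lies in the converse. A general protocol can act jointly on $n$ copies, use a number of rounds that grows with $n$, and sacrifice $o(n)$ secret bits at no cost in rate. In \cite{CFH15a} such protocols are controlled through the intrinsic information. A stronger tool is the bound of Gohari and Anantharam \cite{GA10},
\begin{equation}\label{Eq:GA}
\KK\leq\Psi:=\inf_{\overline{Z}}\Big[I(X:Y|\overline{Z})+\max_{AB-XY-Z\overline{Z}}\big(I(A:\overline{Z}|B)-I(A:Z|B)\big)\Big].
\end{equation}
It is described in \cite{AG25} as the best known upper bound, and it certifies the zero key rate in the recent construction of bound information \cite{PGR26}. We will see that it does not suffice for our problem. Our results are the following.

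\begin{itemize}
\item For every finite distribution, we give a single-letter formula for the two-way key rate under the constraint that the discussion leaks $o(n)$ bits about $X^n$ beyond what $Z^n$ reveals (Theorem~\ref{Thm:Main}). The same formula applies to any protected variable that determines $X$. When both $X$ and $Y$ are protected, the rate is given by an iterated G\'acs--K\"orner common information (Theorem~\ref{Thm:Both}).

\item With no constraint on the discussion, $\KK=H(X|Z)$ holds if and only if Lemma~\ref{Lem:AC} attains this rate with $2|\mc{Z}|$ messages over bounded alphabets (Theorem~\ref{Thm:Entropy}). This answers the two-way question of \cite{CFH15a} whenever $H(X|YZ)=0$ or $H(Y|XZ)=0$. When both entropies vanish, the answer is a polynomial-time test on the support (Corollary~\ref{Cor:Matching}).

\item It was conjectured in \cite{CFH15b} that every reversible distribution belongs to a class called UBI-PD$\downarrow$. We give a counterexample with $|\mc{X}|=4$ and $|\mc{Y}|=|\mc{Z}|=3$. We also give a distribution on eight points with $\KK<\Psi=I(X:Y|Z)$.
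\end{itemize}

We do not characterize the equality $\KK=I(X:Y|Z)$ when $H(X|YZ)$ and $H(Y|XZ)$ are both positive, and we do not characterize all reversible distributions.

Leakage constraints have been studied for one-way key generation \cite{IW09} and for function computation \cite{TNG11}. For privacy between the two parties themselves, asymptotic and one-copy security are related in \cite{DKRP}. Here privacy is against an outside observer, and for correlated inputs these two notions of leakage can be far apart \cite{BM21}. A recent preprint characterizes reversibility for quantum entanglement \cite{Rev26}; we do not use its results.

Our converse borrows three devices. One copy is embedded among many by revealing $X$ on some copies and $Y$ on others, as in \cite{MI11,BBCR}. The numbers of revealed copies are chosen at random, as in \cite{Mon08,RT12}. A protocol is stopped when its posterior first crosses a threshold, as in \cite{MPR09}. The new ingredient is Lemma~\ref{Lem:Block}. Announcing $Z$ on the other copies leaves secret correlations there, which a one-copy protocol cannot simulate. The lemma shows that a discussion with small leakage can be simulated without them.

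Section~\ref{Sect:Defns} gives the definitions, and Section~\ref{Sect:Tools} develops tools for approximate protocols. Section~\ref{Sect:Results} contains the results and Section~\ref{Sect:Conclusion} the remaining questions. Two auxiliary proofs are in the appendix.

\section{Definitions}\label{Sect:Defns}

All alphabets are finite and logarithms are in base two. For $L\subset[n]=\{1,\dots,n\}$ we write $X_L=(X_j)_{j\in L}$. The \textit{support graph} of $p_{XY}$ is the bipartite graph formed by the edges $(x,y)$ with $p(x,y)>0$. The G\'acs--K\"orner variable $J_{XY}$ is the connected component that contains $(X,Y)$ \cite{GK73}. It is a function of $X$ and also of $Y$, and every other common function is a function of it. We write $J_{XY|C}$ for the same variable formed from $p_{XY|C=c}$ when $C=c$.

A \textit{protocol} on $n$ copies produces a transcript $F=(M_1,\dots,M_r)$, where $r$ is finite but otherwise arbitrary. Each round belongs to Alice or to Bob. In her rounds, Alice draws $M_t$ from a channel with input $(X^n,M^{<t})$, and Bob does likewise with $(Y^n,M^{<t})$. Local randomness kept across rounds adds no generality, since it can be averaged into these channels. At the end, the parties draw keys $K_A,K_B\in\mc{K}$ from $(X^n,F)$ and $(Y^n,F)$ respectively. The rate $\KK$ is the largest $R$ for which some sequence of protocols satisfies
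\begin{enumerate}
\item[(i)] $\Pr[K_A\neq K_B]\to 0$;
\item[(ii)] $\log|\mc{K}|-H(K_B|Z^nF)\to 0$;
\item[(iii)] $\liminf_n\frac1n\log|\mc{K}|\geq R$.
\end{enumerate}

A \textit{protected variable} is a variable $S$, jointly distributed with $Y$, of which both $X$ and $Z$ are functions. The main cases are $S=XZ$ and $S=XYZ$. The \textit{leak-free key rate} $K_S$ is the largest $R$ for which (i)--(iii) hold together with
\begin{enumerate}
\item[(iv)] $\frac1n I(F:S^n|Z^n)\to 0$.
\end{enumerate}
The communication rate is unrestricted. In both definitions the supremum is attained, by a diagonal argument.

A \textit{scheme} on $n$ copies is a protocol $F$ together with one more variable $V$, which Bob draws from $(Y^n,F)$ and does not announce. Its \textit{gain} and \textit{defect} are
\begin{equation}
\Gamma=I(V:S^n|Z^nF),\qquad \Delta=I(F:S^n|Z^n)+I(V:S^n|X^nF).
\end{equation}
When $n=1$ we denote the transcript by $U$. A one-copy scheme is \textit{standard} if it has the following form:
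\begin{itemize}
\item $U$ consists of $2|\mc{Z}|$ alternating messages, starting with Alice;
\item each of Alice's messages is $J_{XZ}$ of the distribution conditioned on the earlier messages;
\item each of Bob's messages, and also $V$, takes at most $|\mc{Y}|+1$ values.
\end{itemize}

\section{Approximate Protocols}\label{Sect:Tools}

Put $W=(S,Y)$, so that $W$ determines all the source variables. Put $\Pi=(F,V)$, and regard $V$ as a last round belonging to Bob. For random variables $\Theta$ and $C$, we divide the information in $\Pi$ according to its origin:
\begin{gather*}
I_A(\Theta|C)=\sum_{t\leq r,\ \text{Alice's}}I(M_t:\Theta|CM^{<t}),\qquad
I_B(\Theta|C)=\sum_{t\leq r,\ \text{Bob's}}I(M_t:\Theta|CM^{<t}),\\
I_V(\Theta|C)=I(V:\Theta|CF).
\end{gather*}
These quantities are nonnegative and sum to $I(\Pi:\Theta|C)$. Each obeys the chain rule $I_\bullet(\Theta\Theta'|C)=I_\bullet(\Theta|C)+I_\bullet(\Theta'|\Theta C)$. Consequently,
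\begin{equation}\label{Eq:Mono}
I_\bullet(\Theta'|C')\leq I_\bullet(\Theta|C)\quad\text{if $C'$ determines $C$ and $\Theta C$ determines $\Theta'C'$.}
\end{equation}
Every scheme satisfies
\begin{equation}\label{Eq:Protocol}
I_A(W^n|X^n)=I_B(W^n|Y^n)=I_V(W^n|Y^n)=0.
\end{equation}
These identities can fail when we look at only some of the copies, since the others supply correlated randomness. For a set $T$ of copies and side information $C$, we measure the failure by
\begin{equation}
N(T|C)=I_A(W_T|X_TC)+I_B(W_T|Y_TC)+I_V(W_T|Y_TC).
\end{equation}
The next two propositions are proved in the appendix.

\begin{proposition}\label{Prop:Distance}
\begin{itemize}
\item[{}]
\item[(a)] For any joint distribution $P$ of $(C,W_T,\Pi)$,
\[N(T|C)=\min_Q D\big(P_{CW_T\Pi}\,\big\|\,P_{CW_T}Q_{\Pi|CX_TY_T}\big).\]
The minimum is over schemes $Q$ with the same order of speakers in which Alice's input is $X_TC$ and Bob's is $Y_TC$.
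\item[(b)] Let $T\subset L\subset[n]$, and let $E$ be a function of $W_{[n]\setminus L}$. Let $C$ consist of $E$ together with a specified one of $X_j$, $Y_j$, $W_j$ for each $j\in L\setminus T$. Then $N(T|C)\leq N(L|E)$.
\end{itemize}
\end{proposition}

When $J_{XZ}$ is constant, the double Markov chain $M-X-Z$, $M-Z-X$ forces $M$ to be independent of $X$. We need a version with a linear error bound, so that errors can be summed over rounds.

\begin{proposition}\label{Prop:Markov}
Suppose that $q_{XZ}$ has a connected support graph and that its nonzero entries are at least $\gamma$. If $M-X-Z$, then $I(M:X)\leq 16|\mc{X}|^2\gamma^{-2}\,I(M:X|Z)$.
\end{proposition}

Finally, if two distributions of $(S,C)$ are within total variation distance $\theta$, then their values of $H(S|C)$ differ by at most
\begin{equation}\label{Eq:Cont}
2\theta\log|\mc{S}|+(1+\theta)\,h\big(\tfrac{\theta}{1+\theta}\big),
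\end{equation}
where $h$ is the binary entropy \cite{Win16}. The alphabet of $C$ plays no role. The gain and defect of a one-copy scheme are combinations of at most four such entropies. They are therefore continuous in the distribution of $(W,U,V)$, uniformly in the number of rounds.

\section{Results}\label{Sect:Results}

\subsection{Key Distillation Without Leakage}

Two kinds of step leak nothing about $S$. A party can announce a message that is independent of $S$ given Eve's knowledge. Bob can also convey a variable $V$ to Alice by Slepian--Wolf coding, provided that $S$ predicts $V$ no better than Alice does. The main theorem says that a bounded number of steps of the first kind, followed by one of the second kind, is optimal.

\begin{theorem}\label{Thm:Main}
For every finite distribution and every protected variable $S$,
\begin{equation}\label{Eq:Main}
K_S=\max\big\{I(V:X|ZU)\;:\;I(U:S|Z)=0,\ \ I(V:S|XU)=0\big\},
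\end{equation}
where the maximum is over one-copy schemes $(U,V)$. It is attained by a standard scheme.
\end{theorem}

\begin{proof}
The constraints in Eq.~\eqref{Eq:Main} say that the defect is zero. In that case $I(V:S|XZU)=0$, so the objective equals the gain.

\medskip
\noindent\textbf{Achievability:}
The parties run a zero-defect scheme on every copy, so that $I(U^n:S^n|Z^n)=0$. Fix $\delta>0$. Bob announces a Slepian--Wolf index $M$, a function of $V^n$ of rate $H(V|XU)+\delta$, from which Alice recovers $V^n$ with vanishing error. By Fano's inequality,
\[H(M|S^nU^n)=nH(V|SU)-H(V^n|MS^nU^n)=nH(V|XU)-o(n).\]
Hence $I(M:S^n|Z^nU^n)\leq n\delta+o(n)$. Privacy amplification of $V^n$ against $Z^nU^nM$ \cite[Corollary 17.5]{CK11} gives a key satisfying (i) and (ii) at any rate below
\[H(V|ZU)-H(V|XU)-\delta=I(V:S|ZU)-\delta.\]
Letting $\delta\to0$ slowly with $n$ gives (iii) and (iv).

\medskip
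\noindent\textbf{Converse:}
Take protocols satisfying (i)--(iii), and set $V=K_B$. The chain $K_A-X^nF-K_B$ and Fano's inequality give $H(V|X^nF)\leq 1+o(\log|\mc{K}|)$. Moreover,
\[nH(S)\geq\Gamma\geq H(V|Z^nF)-H(V|X^nF).\]
Thus $\log|\mc{K}|=O(n)$, and
\begin{equation}\label{Eq:KeyScheme}
\Gamma\geq nR-o(n),\qquad I(V:S^n|X^nF)=o(n).
\end{equation}
If (iv) holds as well, then $\Delta=o(n)$. By Lemma~\ref{Lem:OneCopy} below, there are one-copy schemes with defects tending to zero and gains at least $R-o(1)$. By Lemma~\ref{Lem:Exact}, some standard scheme then has zero defect and gain at least $R$.
\end{proof}

It remains to prove the two lemmas just used. We begin with the inequality on which the first one rests. Its bounds depend neither on the size of $L$ nor on the number of rounds.

\begin{lemma}\label{Lem:Block}
Consider an $n$-copy scheme with defect $\Delta$. Let $L\subset[n]$, and let $E$ consist of a specified one of $Z_j$, $S_j$ for each $j\notin L$. Then
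\[N(L|E)\leq 2\Delta\qquad\text{and}\qquad I_V(S_L|X_LE)\leq\Delta.\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_A+\Delta_B+\Delta_V$, where
\[\Delta_A=I_A(S^n|Z^n),\qquad\Delta_B=I_B(S^n|Z^n),\qquad\Delta_V=I_V(S^n|X^n).\]
Since $S$ determines $X$, Eqs.~\eqref{Eq:Mono} and \eqref{Eq:Protocol} give $I_A(W^n|S^n)=0$. Hence $I_A(W^n|Z^n)=\Delta_A$.

Given $Y_LE$, the rest of $Y^n$ is independent of $W_L$. Therefore
\begin{align*}
I(\Pi:W_L|Y_LE)&\leq I(\Pi:W_L|Y^nE)=I_A(W_L|Y^nE)\\
&\leq I_A(W^n|Y_LE)=I_A(W_L|Y_LE)+I_A(W^n|W_LE)\\
&\leq I_A(W_L|Y_LE)+\Delta_A.
\end{align*}
The first equality uses Eq.~\eqref{Eq:Protocol}. The last two inequalities use Eq.~\eqref{Eq:Mono}, noting that $W_LE$ determines $Z^n$. Subtracting $I_A(W_L|Y_LE)$ from both ends leaves
\begin{equation}\label{Eq:BlockB}
I_B(W_L|Y_LE)+I_V(W_L|Y_LE)\leq\Delta_A.
\end{equation}
In the same way, since $X^n$ and $E$ are functions of $S^n$,
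\begin{align*}
I(\Pi:S_L|X_LE)&\leq I(\Pi:S_L|X^nE)=I_B(S_L|X^nE)+I_V(S_L|X^nE)\\
&\leq I_B(S^n|X_LE)+\Delta_V\\
&\leq I_B(S_L|X_LE)+\Delta_B+\Delta_V,
\end{align*}
and so
\begin{equation}\label{Eq:BlockA}
I_A(S_L|X_LE)+I_V(S_L|X_LE)\leq\Delta_B+\Delta_V.
\end{equation}
This proves the second claim. Finally, $I_A(W_L|S_LE)\leq I_A(W^n|Z^n)=\Delta_A$ by Eq.~\eqref{Eq:Mono}. Adding this to Eqs.~\eqref{Eq:BlockB} and \eqref{Eq:BlockA} proves the first claim.
\end{proof}

The next step spreads these errors over many copies, so that a typical copy receives a small share. Constants in $O(\cdot)$ depend only on $|\mc{S}|$ and $|\mc{Y}|$.

\begin{lemma}\label{Lem:OneCopy}
Let $1/n\leq\epsilon\leq12^{-3}$. If an $n$-copy scheme has gain $\Gamma$ and defect $\Delta\leq\epsilon n$, then some one-copy scheme has gain at least $\Gamma/n-O(\epsilon^{1/7})$ and defect $O(\epsilon^{1/7})$.
\end{lemma}

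\begin{proof}
Set
\[k=\lceil\epsilon^{2/3}n\rceil,\qquad m=\lceil\epsilon^{1/3}n\rceil,\qquad n'=n-m-2k,\]
so that $k\leq m\leq n/2\leq n'$. Let $\mc{B}$ be the box of integer vectors $v=(n_S,n_X,n_Y,n_W)$ with
\[0\leq n_S<n',\qquad 0\leq n_X<m,\qquad 0\leq n_Y<k,\qquad 0\leq n_W<k.\]
Given $v\in\mc{B}$, choose a test copy $i$ uniformly at random. Give the labels $S$, $X$, $Y$ and $W$ to uniformly random disjoint sets of $n_S$, $n_X$, $n_Y$ and $n_W$ other copies. Give the label $Z$ to all remaining copies except $i$. These choices are independent of $(W^n,\Pi)$. Let $C$ record $i$, the labels, and for each $j\neq i$ the value of the variable named by its label.

We will bound the following six functions of $v$. With each we associate a change of label.
\[
\begin{array}{l|c|l|c}
\text{function}&\text{change}&\text{sum along a line}&\text{number of lines}/|\mc{B}|\\\hline
f_1=I_A(S_i|X_iC)&X\to S&\leq2\Delta&\leq2/m\\
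f_2=I_A(W_i|S_iC)&S\to W&\leq2\Delta&\leq2/k\\
f_3=I_B(W_i|Y_iC)+I_V(W_i|Y_iC)&Y\to W&\leq2\Delta&\leq2/k\\
f_4=I_V(S_i|X_iC)&X\to S&\leq\Delta+O(k)&\leq2/m\\
f_5=I(F:S_i|Z_iC)&Z\to S&\leq\Delta+O(m)&=1/n'\\
f_6=I_V(S_i|Z_iC)&Z\to S&\geq\Gamma-O(m)&=1/n'
\end{array}
\]
Changing one label from $\alpha$ to $\beta$ moves $v$ by a fixed vector. A \textit{line} is a maximal run of such moves inside $\mc{B}$, and the lines partition $\mc{B}$. Every line starts on one of at most two faces of the box, which gives the last column.

To verify the third column, take a line $v_1,\dots,v_\ell$. In the experiment for $v_1$, let $T=\{i_1,\dots,i_\ell\}$ consist of the test copy and $\ell-1$ random copies labeled $\alpha$, in random order. Fix these positions and the other labels, and let $C'$ be the values revealed outside $T$. In each row the variable $\beta$ determines the variable $\alpha$, so the chain rule gives
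\[I_\bullet(\beta_T|\alpha_TC')=\sum_{j=1}^{\ell}I_\bullet\big(\beta_{i_j}\,\big|\,\alpha_{i_j},\ \beta_{i_1}\cdots\beta_{i_{j-1}},\ \alpha_{i_{j+1}}\cdots\alpha_{i_\ell},\ C'\big).\]
The $j$th term has test copy $i_j$ and label counts $v_j$. Averaging over positions therefore turns the right side into the sum along the line. It suffices to bound the left side for fixed positions.

\textit{Rows 1--3.} Let $L$ be the union of $T$ and the copies labeled $X$, $Y$ or $W$, and let $E$ be the values revealed outside $L$. Proposition~\ref{Prop:Distance}(b) and Lemma~\ref{Lem:Block} give $N(T|C')\leq N(L|E)\leq2\Delta$. In each of these rows the left side is at most $N(T|C')$.

\textit{Row 4.} Adding or removing a conditioning variable changes a conditional mutual information by at most the entropy of that variable. We may thus relabel the copies labeled $Y$ or $W$ as $Z$, at a cost of $O(k)$. Let $L$ be the union of $T$ and the copies labeled $X$. What remains is $I_V(S_T|X_LE)\leq I_V(S_L|X_LE)$, which is at most $\Delta$ by Lemma~\ref{Lem:Block}.

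\textit{Rows 5 and 6.} Here $|T|=n'$, so only $m+2k$ copies lie outside $T$. Relabeling them all as $Z$, and enlarging $S_T$ to $S^n$, costs $O(m)$. What remains is $I(F:S^n|Z^n)\leq\Delta$ in row 5 and $\Gamma$ in row 6.

Now choose $v$ uniformly in $\mc{B}$, and let $\bar f_j$ be the mean of $f_j$. The table gives
\begin{gather*}
\bar f_1+\bar f_2+\bar f_3=O\Big(\frac{\Delta}{k}\Big)=O(\epsilon^{1/3}),\qquad
\bar f_4+\bar f_5=O\Big(\frac{\Delta+k}{m}+\frac{\Delta+m}{n}\Big)=O(\epsilon^{1/3}),\\
\bar f_6\geq\Gamma/n-O(\epsilon^{1/3}).
\end{gather*}
The variable $W_i$ has the source distribution and is independent of $C$. With $U=(C,F)$, the joint distribution of $(W_i,U,V)$ therefore has
\[I(V:S_i|Z_iU)=\bar f_6,\qquad I(U:S_i|Z_i)+I(V:S_i|X_iU)=\bar f_5+\bar f_4.\]
By Proposition~\ref{Prop:Distance}(a), it is within relative entropy $\bar f_1+\bar f_2+\bar f_3$ of the distribution produced by a true one-copy scheme with public randomness $C$. Alice can sample $C$ and announce it as her first message. By Pinsker's inequality, the two distributions are within total variation distance $O(\epsilon^{1/6})$. By Eq.~\eqref{Eq:Cont}, passing to the true scheme changes the gain and the defect by $O(\epsilon^{1/6}\log(1/\epsilon))=O(\epsilon^{1/7})$.
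\end{proof}

The schemes obtained in this way may have more and more rounds as $\epsilon\to0$, so we cannot take their limit directly. We instead take limits one stage at a time. Each stage either ends the discussion or rules out a value of $Z$.

\begin{lemma}\label{Lem:Exact}
Suppose that a sequence of one-copy schemes has defects tending to zero and gains at least $R-o(1)$. Then some standard scheme has zero defect and gain at least $R$.
\end{lemma}

\begin{proof}
For a distribution $q$ of $W$ and $\lambda>0$, let $G_\lambda(q)$ be the supremum of $\Gamma-\lambda\Delta$ over one-copy schemes for $q$. Let $g_\lambda(q)$ be the supremum over those with no public messages. We take all channels to be defined on all inputs, so Eq.~\eqref{Eq:Cont} shows that both functions are continuous in $q$. They satisfy $0\leq g_\lambda\leq G_\lambda\leq\log|\mc{S}|$, and they decrease to limits $g\leq G$ as $\lambda\to\infty$. The hypothesis gives $G\geq R$ at the source distribution.

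By the support lemma \cite[Lemma 15.4]{CK11}, the supremum defining $g_\lambda$ may be restricted to variables $V$ with at most $|\mc{Y}|+1$ values. By compactness, some such $V$ has zero defect and gain at least $g(q)$.

Let $\nu$ be the size of the support of $q_Z$. We show by induction on $\nu$ that there is a scheme of the standard form, with at most $2\nu$ messages, that has zero defect and gain at least $G(q)$.

\textit{Alice's message.} Alice announces $J_{XZ}$, which leaks nothing because it is a function of $Z$. Every term of $\Gamma$ and $\Delta$ is conditioned on $X$ or on $Z$, so each is an average over the value $j$ of $J_{XZ}$. Hence $G(q)\leq\sum_jq(j)\,G(q(\cdot|j))$. We may now assume that $q_{XZ}$ has a connected support graph, with edge set $\mc{E}$.

\textit{Stopping the discussion.} Nearly optimal schemes for $G_\lambda(q)$, with $\lambda\to\infty$, form a sequence with gains at least $G(q)-o(1)$ and defects at most $\delta$, where $0<\delta\to0$. Put $\gamma=\delta^{1/3}$. For a partial transcript $u$, let $q_u$ be the conditional distribution of $W$. Call $u$ \textit{thin} if $\min_{\mc{E}}q_u(x,z)<\gamma$. Let $U'$ be the shortest thin prefix of $U$, or all of $U$ if there is none. Let $\tau\in\{0,1\}$ indicate that $U'$ is thin.

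Given $U'=u$, the rest of the scheme is a scheme for $q_u$, and it has no public messages if $\tau=0$. The total gain is the mean gain of these continuations. The total defect is their mean defect plus $I(U':S|Z)$. So for every fixed $\lambda$,
\begin{equation}\label{Eq:Stop1}
G(q)-o(1)\leq\mathbb{E}\big[\tau G_\lambda(q_{U'})+(1-\tau)g_\lambda(q_{U'})\big],\qquad I(U':S|Z)\leq\delta.
\end{equation}
Now expand $I(U':S|Y)$ by the chain rule. Bob's messages contribute nothing. If Alice sends $M$ after a prefix $u$ that is not thin, Proposition~\ref{Prop:Markov} gives
\[I(M:S|Y,u)\leq I(M:W|u)=I(M:X|u)\leq16|\mc{X}|^2\gamma^{-2}I(M:S|Z,u).\]
Summing over rounds,
\begin{equation}\label{Eq:Stop2}
I(U':S|Y)\leq16|\mc{X}|^2\gamma^{-2}\delta\to0.
\end{equation}

\textit{Taking the limit.} Along a subsequence, the law of $(q_{U'},\tau)$ converges weakly to the law of a random pair $(q',\tau')$ with $\mathbb{E}\,q'=q$. Eqs.~\eqref{Eq:Stop1} and \eqref{Eq:Stop2} give
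\[\mathbb{E}\,H_{q'}(S|Z)=H_q(S|Z),\qquad\mathbb{E}\,H_{q'}(S|Y)=H_q(S|Y).\]
In each equation the difference of the two sides is a mean conditional relative entropy between $q'$ and $q$. So, almost surely and wherever the left sides are defined,
\begin{equation}\label{Eq:Limit}
q'(s|z)=q(s|z),\qquad q'(s|y)=q(s|y).
\end{equation}
Also $\mathbb{E}[\tau'\min_{\mc{E}}q'(x,z)]=0$, because $\gamma\to0$. By Eq.~\eqref{Eq:Limit}, it follows that $q'_Z$ almost surely has fewer than $\nu$ points in its support when $\tau'=1$. Define $\Phi(q')=G(q')$ if the support of $q'_Z$ has fewer than $\nu$ points, and $\Phi(q')=g(q')$ otherwise. Pass to the limit in Eq.~\eqref{Eq:Stop1}, and then let $\lambda\to\infty$. Since $g\leq G$, we obtain $G(q)\leq\mathbb{E}\,\Phi(q')$.

\textit{Bob's message.} The mean of a bounded random vector in finite dimension lies in the convex hull of any set in which the vector almost surely lies. Apply this fact and Carath\'eodory's theorem to $(q'_Y,\Phi(q'))$. We obtain at most $|\mc{Y}|+1$ distributions $q_a$ satisfying Eq.~\eqref{Eq:Limit}, with probabilities $\omega_a>0$, such that
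\[\sum_a\omega_aq_a(y)=q(y),\qquad\sum_a\omega_a\Phi(q_a)\geq G(q).\]
Bob announces $a$ with probability $\omega_aq_a(y)/q(y)$. The second identity in Eq.~\eqref{Eq:Limit} shows that the posterior is then $q_a$. The first shows that his message leaks nothing.

If $q_a$ rules out a value of $Z$, the parties continue by induction; this cannot happen when $\nu=1$. Otherwise the discussion ends, and Bob draws a variable $V$ attaining $g(q_a)$. In that case the support graph is still connected, so the branch can be padded with constant messages. The resulting scheme has zero defect and gain at least $G(q)$.
\end{proof}

\subsection{Obtaining $H(X|Z)$ with Two-Way Communication}

We now drop the leakage constraint. At the rate $H(X|Z)$ it holds automatically, because every bit leaked about $X^n$ is lost to the key.

\begin{theorem}\label{Thm:Entropy}
A finite distribution $p_{XYZ}$ satisfies $\KK=H(X|Z)$ if and only if there is a one-copy scheme $(U,V)$ with
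\begin{equation}\label{Eq:Criterion}
(1)\quad U-Z-X,\qquad(2)\quad V-XU-Z,\qquad(3)\quad H(X|ZUV)=0.
\end{equation}
The scheme can be taken to be standard. For fixed alphabets these distributions form a semialgebraic set, and membership is decidable when $p_{XYZ}$ is rational.
\end{theorem}

\begin{proof}
Take $S=XZ$. Conditions (1)--(3) say that the scheme has zero defect and gain $H(X|Z)$. They are sufficient by Theorem~\ref{Thm:Main} and Eq.~\eqref{Eq:Bounds}.

Conversely, take protocols of rate $R$ and set $V=K_B$. By Eq.~\eqref{Eq:KeyScheme},
\begin{equation}\label{Eq:Forced}
I(F:X^n|Z^n)=nH(X|Z)-H(X^n|Z^nF)\leq nH(X|Z)-\Gamma\leq n[H(X|Z)-R]+o(n).
\end{equation}
For $R=H(X|Z)$ this is condition (iv). Hence $K_{XZ}=H(X|Z)$, and Theorem~\ref{Thm:Main} supplies a standard scheme.

It therefore suffices to search over schemes with $2|\mc{Z}|$ alternating messages, in which each message and $V$ take at most $|\mc{X}|+|\mc{Y}|$ values. Conditions (1) and (2) are polynomial equations in the entries of $p_{XYZ}$ and of the channels. So is (3), which reads $p(x,z,u,v)\,p(x',z,u,v)=0$ for $x\neq x'$. The last two claims follow from quantifier elimination over the reals \cite{Tar51}.
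\end{proof}

Since $I(X:Y|Z)=H(X|Z)-H(X|YZ)$, we obtain the following.

\begin{corollary}\label{Cor:CMI}
If $H(X|YZ)=0$, then $\KK=I(X:Y|Z)$ if and only if some standard scheme satisfies Eq.~\eqref{Eq:Criterion}. If $H(Y|XZ)=0$, the same holds with Alice and Bob exchanged.
\end{corollary}

\begin{remark}
Theorem~\ref{Thm:Entropy} is stable. Suppose that $\KK=H(X|Z)-\epsilon$ with $\epsilon<12^{-3}$. By Eqs.~\eqref{Eq:KeyScheme} and \eqref{Eq:Forced}, optimal protocols have defect at most $n\epsilon+o(n)$. Every one-copy scheme satisfies $I(V:X|U)-I(V:Z|U)\geq\Gamma-\Delta$. So by Lemma~\ref{Lem:OneCopy}, the protocols of Lemma~\ref{Lem:AC} already reach the rate $H(X|Z)-O(\epsilon^{1/7})$.
\end{remark}

\subsection{Protecting Both Parties}

When $S=XYZ$, the maximization in Eq.~\eqref{Eq:Main} can be carried out explicitly. Start with the support of $p_Z$ as a single class. Given a class $\mc{Z}'$, condition the distribution on $Z\in\mc{Z}'$ and split the class according to the value of $J_{XZ}$. Then split every class in the same way according to $J_{YZ}$. Alternate until neither step changes anything, and let $Z_*$ be the final class containing $Z$. This procedure resembles the decomposition of privately computable functions \cite{Kus92}. The origami distributions of \cite{CH17} show that it can take arbitrarily many steps.

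\begin{theorem}\label{Thm:Both}
For every finite distribution, $K_{XYZ}=H(J_{XY|Z_*}|Z)$.
\end{theorem}

\begin{proof}
Write $J=J_{XY|Z_*}$. Alice and Bob can announce the successive splits, and the transcript is equivalent to the function $Z_*$ of $Z$. Both then know $V=J$. This scheme has zero defect and gain $H(J|Z)$.

Conversely, take any zero-defect one-copy scheme. Fix a final class, and consider the points $(x,y,z)$ of the support with $z$ in that class. We claim that every partial transcript $u$ has the same probability at all these points. Suppose that this holds for $u$, with positive probability, and that Alice speaks next. Since her message leaks nothing, its distribution satisfies $p(m|x,u)=p(m|z,u)$ at each point. The support graph of $XZ$ on the class is connected, so this value is constant. Bob's messages are treated in the same way, and the claim follows by induction.

Next, let $u$ be a full transcript that is possible on the class. The condition $I(V:XYZ|XU)=0$ gives $p(v|y,u)=p(v|x,u)$ at each point, so this value depends on the point only through $J$. Hence $p(u,v|x,y,z)$ depends on $(x,y,z)$ only through $(Z_*,J)$. The gain is therefore at most $I(UV:XY|Z)\leq H(J|Z)$.
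\end{proof}

With no communication the key rate is $H(J_{XY}|Z)$ \cite{CFH15a}. Thus a discussion that protects both parties can improve on silence only by locating $Z_*$.

If $H(X|YZ)=H(Y|XZ)=0$, then $XZ$ and $XYZ$ are equivalent protected variables. Theorems~\ref{Thm:Main}--\ref{Thm:Both} then combine to give the following.

\begin{corollary}\label{Cor:Matching}
Suppose that $H(X|YZ)=H(Y|XZ)=0$. Then $\KK=I(X:Y|Z)$ if and only if $H(X|Z,J_{XY|Z_*})=0$. This condition depends only on the support of $p_{XYZ}$, and it can be checked in polynomial time by computing connected components.
\end{corollary}

\subsection{Reversibility and the Gohari--Anantharam Bound}

The class UBI-PD$\downarrow$ was conjectured in \cite{CFH15b} to contain every reversible distribution, and the conjecture was proved there when $X$ or $Y$ is binary. We need only one property of the class, which is noted there with its definition. Each member has a one-copy protocol $U$ and a common function $\kappa$ of $XU$ and $YU$ such that
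\begin{equation}\label{Eq:UBIPD}
H(\kappa|ZU)=\KK.
\end{equation}
The distributions that pass the test of Corollary~\ref{Cor:Matching} have this property. In general, however, the Slepian--Wolf step cannot be omitted.

\begin{example}[A reversible distribution outside UBI-PD$\downarrow$]
Let $Z$ be uniform on $\{0,1,2\}$, and let $X$ be uniform on $\{Z,Z+1\}$. Set $Y=X$ if $X\leq2$, and let $Y$ be a fresh uniform element of $\{0,1\}$ if $X=3$. Then $Y-X-Z$ and $H(X|YZ)=0$, so Eq.~\eqref{Eq:Criterion} holds with $U$ constant and $V=Y$. Hence $\KK=K_C=H(X|Z)=1$.

Suppose that Eq.~\eqref{Eq:UBIPD} holds. Then $H(X|ZU)=1$, so $I(U:X|Z)=0$. Consider the first message. If it is Alice's, its distribution does not depend on $x$, because the support graph of $p_{XZ}$ is a path. If it is Bob's, the case $Z=0$ forces the same distribution for $y=0$ and $y=1$, and the case $Z=1$ does so for $y=1$ and $y=2$. Either way the posterior is unchanged. By induction, $U$ is independent of $XYZ$.

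It follows that $\kappa$ is a function of $U$ and $J_{XY}$. Here $J_{XY}$ is the indicator of $X=2$, so $H(\kappa|ZU)\leq H(J_{XY}|Z)=2/3$. This contradiction disproves the conjecture.
\end{example}

\begin{example}[A gap that Eq.~\eqref{Eq:GA} does not detect]
Let $(X,Y)$ be uniform on the eight filled cells below, and let $Z$ be the entry in the cell.
\[
\begin{array}{c|ccccc}
x\backslash y&0&1&2&3&4\\\hline
0&\cdot&a&\cdot&\cdot&\cdot\\
1&\cdot&\cdot&a&b&\cdot\\
2&c&\cdot&\cdot&\cdot&b\\
3&\cdot&c&\cdot&d&\cdot\\
4&\cdot&\cdot&d&\cdot&\cdot
\end{array}
\]
Any two of the variables determine the third, and $I(X:Y|Z)=1$. The support graphs of $p_{XZ}$ and $p_{YZ}$ are both paths, so $Z_*$ is constant. Again $J_{XY}$ is the indicator of $X=2$, and it does not determine $X$ when $Z=a$. Corollary~\ref{Cor:Matching} gives $\KK<1$.

On the other hand, each row and each column have at most one letter in common. Under this condition, Kaced, Romashchenko and Vereshchagin \cite[Theorem 3]{KRV} prove that
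\[H(Z|X\overline{Z})+H(Z|Y\overline{Z})\leq H(Z|\overline{Z})\]
for every $\overline{Z}$. Since $Z$ is a function of $XY$, this says that $I(X:Y|\overline{Z})\geq I(X:Y|Z\overline{Z})=H(X|Z\overline{Z})$. Choosing $A=X$ and $B=Z$ in Eq.~\eqref{Eq:GA} makes the bracket at least $H(X|Z\overline{Z})+I(X:\overline{Z}|Z)=1$. The choice $\overline{Z}=Z$ attains this value. Therefore
\[\KK<\Psi=I(X:Y|Z).\]
\end{example}

\section{Conclusion}\label{Sect:Conclusion}

We have shown that the two-way key rate is given by a finite optimization once the discussion must not leak Alice's variable. This determines when the unconstrained key rate equals $H(X|Z)$. At that rate, interaction across copies and a growing number of rounds achieve nothing beyond a bounded one-copy discussion followed by one-way coding.

The reversibility problem remains open when neither party's variable is determined by the other two variables. A natural next step is to replace the assumption that $S$ determines $X$ by the Markov chain $X-S-Y$. Our proof does not extend directly. In Lemma~\ref{Lem:OneCopy}, revealing Bob's unprotected randomness on $O(k)$ copies is paid for by taking $m\gg k$. If Alice also had unprotected randomness, the same reasoning would require $k\gg m$ as well.

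\section{Appendix}

\subsection{Proof of Proposition \ref{Prop:Distance}}

(a) By the chain rule, the relative entropy is a sum of one term for each round. In a round of Alice's, the term is
\[I(M_t:W_T|X_TCM^{<t})+\mathbb{E}\,D\big(P_{M_t|X_TCM^{<t}}\,\big\|\,Q_{M_t|X_TCM^{<t}}\big).\]
It is minimized by giving $Q$ the same channel as $P$. The same holds for Bob's rounds and for $V$, and the minima add up to $N(T|C)$.

(b) Let $Q$ attain the minimum for $N(L|E)$, and consider the distribution $P_{EW_L}Q$. For each $j\in L\setminus T$, the value of $C$ fixes at least one of $X_j$ and $Y_j$. Hence $W_T$, $X_{L\setminus T}$ and $Y_{L\setminus T}$ are mutually independent given $C$.

The probability of a partial transcript is the product of Alice's channel probabilities times the product of Bob's. By independence, we can average the first product over $X_{L\setminus T}$ and the second over $Y_{L\setminus T}$ separately. The ratios of successive averages are channels with inputs $X_TC$ or $Y_TC$ and the earlier messages. So the marginal of $P_{EW_L}Q$ on $(C,W_T,\Pi)$ has the form $P_{CW_T}Q'$ for a scheme $Q'$. Part (a) and data processing now give
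\[N(T|C)\leq D(P_{CW_T\Pi}\|P_{CW_T}Q')\leq D(P_{EW_L\Pi}\|P_{EW_L}Q)=N(L|E).\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{Prop:Markov}}

The claim does not depend on the base of the logarithm, so we use nats. Put $\eta=I(M:X|Z)$ and $d(P,Q)=\|\sqrt{P}-\sqrt{Q}\|_2$, and recall that $d(P,Q)^2\leq D(P\|Q)$. The Markov chain gives
\[\eta=\sum_{x,z}q(x,z)\,D(P_{M|x}\|P_{M|z}),\]
so $d(P_{M|x},P_{M|z})^2\leq\eta/\gamma$ on every edge. Any two values $x,x'$ in the support are joined by a path of at most $2|\mc{X}|$ edges. The triangle inequality gives $d(P_{M|x},P_{M|x'})^2\leq4|\mc{X}|^2\eta/\gamma$. By convexity of $d^2$, the same bound holds for $d(P_{M|x},P_M)^2$. Finally $P_{M|x}\leq P_M/\gamma$, and so
\[D(P_{M|x}\|P_M)\leq\sum_m\frac{(P(m|x)-P(m))^2}{P(m)}\leq(1+\gamma^{-1/2})^2\,d(P_{M|x},P_M)^2\leq\frac{16|\mc{X}|^2}{\gamma^2}\,\eta.\]
Averaging over $x$ proves the claim. \qed

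\end{document}
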